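# The Competitive Ratio of MAP for Reordering Buffer Management as a Function of the Cost Range

Claude

*Autonomous unpublished manuscript*

## Abstract

**Reordering Buffer Management:** A buffer of size $k$ is used to permute a sequence of colored objects, and switching the output to color $c$ costs $b_c$. Englert and Westermann proved that their online strategy MAP is $O(\log k)$-competitive. Aboud showed that their method of proof cannot give a better bound, and asked for either a better analysis or a lower bound for MAP itself.

We determine the order of the competitive ratio of MAP for costs in $[1,\gamma]$, for every $\gamma$. We also determine the leading constant whenever $\gamma$ grows faster than $\log k/\log\log k$. For $\gamma=O(\log k/\log\log k)$ the ratio is $\Theta(\log k/\log\log k)$. For $\gamma=\omega(\log k/\log\log k)$ it is

$$(1+o(1))\left(\frac1\gamma+\frac{\ln\ln\ln k}{\ln k}\right)^{-1}.$$

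Thus there is a window in which the ratio is asymptotically $\gamma$ itself, after which it levels off at $\ln k/\ln\ln\ln k$. The lower bound instances use at most three distinct costs.

## Notation and Abbreviations

| | |
|---|---|
| $k$ | Size of the buffer. |
| $b_c$, $P_c$ | Cost and penalty counter of color $c$. |
| $\gamma$ | All costs lie in $[1,\gamma]$; $\gamma=\infty$ means no upper limit. |
| $\rho(k,\gamma)$ | Competitive ratio of MAP for such costs. |
| $L$ | $\ln k$. |
| $\lambda$ | $L/\ln L$. |
| $\mu$ | $L/\ln\ln L$. |
| $H$ | $(1/\gamma+1/\mu)^{-1}$. |
| $MAP$, $OPT$ | Costs of MAP and of an optimal offline solution, both with buffer size $k$. |

## 1 Introduction

### 1.1 The Model

The input is a sequence of colored objects. In each step the buffer is filled to $k$ objects, as far as the input lasts, and then one object is moved from the buffer to the output. A *run* is a maximal monochromatic segment of the output. Every run of color $c$, including the first run, costs $b_c$, and the goal is to minimize the total cost. The case $\gamma=1$ is the *uniform* case.

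An online strategy is $\rho$-competitive if its cost never exceeds $\rho\cdot OPT$ plus a constant. Our upper bound needs no additive constant, and our lower bounds allow any.

### 1.2 Previous Results

Räcke, Sohler and Westermann [8] introduced the problem and gave an $O(\log^2k)$-competitive strategy for uniform costs. Englert and Westermann [7] introduced MAP and proved a ratio of $O(\log k)$ for arbitrary costs. Their proof compares MAP with the optimum for a buffer of size $k/4$. Aboud [1] showed that this optimum can be $\Omega(\log k)$ times $OPT$. He left open both a better analysis of MAP and a non-constant lower bound for it. Englert, Röglin and Westermann [6] had reported some evidence that its ratio is constant.

Later progress came from other strategies. Avigdor-Elgrabli and Rabani [4] obtained a deterministic ratio of $O(\log k/\log\log k)$ for arbitrary costs. Adamaszek, Czumaj, Englert and Räcke [2] obtained $O(\sqrt{\log k})$ when $\gamma$ is polynomial in $k$. They also proved a lower bound of $\Omega(\sqrt{\log k/\log\log k})$ for all deterministic strategies. With randomization, the ratio is $\Theta(\log\log k)$ in the uniform case [2, 5] and $O((\log\log k\gamma)^2)$ in general [3].

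The best published bounds that we know for MAP are the upper bound of [7] and the general lower bound of [2].

### 1.3 Our Contribution

MAP keeps a counter $P_c$, initially zero, for each color. It outputs objects of its active color for as long as the buffer contains any. In every other step, including the first, it makes a *decision*. Let $n_c$ be the number of objects of color $c$ in the buffer.

**A decision of MAP:**

1. Among the colors in the buffer, choose a color $y$ with the largest *adjusted penalty* $P_y-kb_y$, and make it active.
2. Add $n_cb_y$ to $P_c$ for every color $c$.
3. Set $P_y\leftarrow0$.

The *cost* of the decision is $b_y$. Ties may be broken by any deterministic rule.

**Theorem 1.** *As $k\to\infty$, uniformly in $\gamma\in[1,\infty]$,*

$$\max\{(1-o(1))H,\ \Omega(\lambda)\}\ \le\ \rho(k,\gamma)\ \le\ (1+o(1))H+O(\lambda).$$

In particular, $\rho(k,\gamma)=\Theta(\lambda+\min\{\gamma,\mu\})$ for all $\gamma$, and there are three regimes.

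| Cost range | Competitive ratio of MAP |
|---|---|
| $\gamma=O(\lambda)$ | $\Theta(\log k/\log\log k)$ |
| $\gamma=\omega(\lambda)$ and $\gamma=o(\mu)$ | $(1+o(1))\,\gamma$ |
| $\gamma=\omega(\mu)$ | $(1+o(1))\ln k/\ln\ln\ln k$ |

So MAP matches the guarantee of [4] exactly when $\gamma=O(\lambda)$. It does not match the guarantee of [2] even for uniform costs.

We use three earlier ideas. Sending each color in packages of geometrically growing size comes from Aboud's instance [1]. Filling part of the online buffer with objects that the offline strategy has already output comes from the lower bounds of [2]. Trading a growth factor $g$ against the number $\log_gk$ of possible growth steps is the source of the bound in [4].

The dependence on $\gamma$ and the leading constant need two further arguments. The lower bound uses a recursive instance in which penalty collected during short periods is spent during much longer ones. The upper bound uses the fact that, for costs at most $\ln k$, little of the cost of MAP comes from decisions with a large adjusted penalty (Lemma 10).

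Section 2 proves the lower bound $\Omega(\lambda)$, Section 3 the lower bound $(1-o(1))H$, and Section 4 the upper bound. Throughout, $k$ is sufficiently large.

## 2 Proof of the $\Omega(\log k/\log\log k)$ Lower Bound

Our inputs are concatenations of *packages*, that is, of monochromatic sequences.

**Refills.** Suppose that MAP chooses $y$ with a full buffer, and that none of the next $n_y$ input objects has color $y$. Then MAP outputs exactly $n_y$ objects, and at its next decision the new objects have taken their places. We call the new objects a *refill*. The first $k$ objects also count as a refill.

If a package of size $s$ arrives in a refill and is alone in its color in the buffer, then its counter equals $s$ times the total cost of the decisions made since its arrival.

**The offline strategy.** The offline strategy either *stores* a package or *serves* it. To serve a package of color $c$, it pays $b_c$, outputs all stored objects of color $c$, and then outputs the objects of the package as they arrive. If at most $k-1$ objects are stored at all times, a buffer of size $k$ can produce this output.

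The next lemma is stated for a part of the buffer, because Section 3 uses it that way.

**Lemma 2.** *Let $q\ge30$, $G=q^2$, $\tau=qG^q$, $h\ge\tau^4$ and $n\ge q\tau$ be integers. Suppose that $h$ positions of the buffer are about to be refilled. Suppose also that during the next $n$ decisions MAP prefers every color of cost 1 to the colors in the other $k-h$ positions. Then there are refills, using only new colors of cost 1, such that:*

1. *MAP makes $n$ decisions of cost 1, and the last of them frees all $h$ positions.*
2. *The offline strategy outputs these objects at cost $O(n/q)$ and never stores more than $(1-\frac1{3q})h$ of them.*

*Proof.* Let $N=4\tau$, $\nu=\lfloor h/N\rfloor$ and $n'=n-2N$. Number the decisions $1-2N,\dots,n'$.

*The start.* Fill the $h$ positions with $N$ packages of distinct colors and of sizes $\nu$ or $\nu+1$. After each of the first $N$ decisions, replace the chosen package by one of the same size and a new color.

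Each of these decisions chooses an initial package. Indeed, at the $i$-th of them, $i\ge2$, a remaining initial package has counter at least $\nu(i-1)$. A replacement has counter at most $(\nu+1)(i-2)$, which is smaller because $\nu\ge N$. For $1-N\le t\le0$, let $B_t$ be the replacement inserted after decision $t-N$.

*The classes.* For $j=1,\dots,q$ let $N_j=G^{q+1-j}$ and $\tau_j=qN_j$. Define $\Phi$, $s_j$ and $z$ by

$$\Phi\sum_j\frac{N_j}{\tau_j-1}=h-\tau,\qquad s_j=\left\lceil\frac{\Phi}{\tau_j-1}\right\rceil,\qquad z=h-\sum_jN_js_j .$$

The first sum lies between $\tau/(\tau-1)$ and $3/2$, and $\sum_jN_j\le\tau$. Hence

$$\frac h2\le\Phi\le h-\frac h\tau,\qquad 0\le z\le\tau,\qquad s_j\ge\frac h{2\tau}\ge\nu+1,\qquad N_js_j\ge\frac h{2q}. \tag{2.1}$$

Also $s_j\le 2s_{j+1}/G$ for $j<q$.

The *class* of an index $t$ is the $j\in\{1,\dots,q\}$ with $j\equiv t\pmod q$. For $1\le t\le n'$ of class $j$, insert a package $B_t$ after decision $v=t-\tau_j$. Its size is $s_j$, increased by $z$ if $\tau_q$ divides $t$. If $j\ge2$ and $v\ge2$, it *inherits* the color of $B_{v-1}$, which has class $j-1$. Otherwise it gets a new color.

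Any positions still empty just before decision $t$ are filled with *padding* of the color of $B_t$. Padding does not affect the counters compared at decision $t$.

We check by induction that decision $t\ge1-N$ chooses $B_t$. Note that a color is reused only after MAP has moved on to another color. So the packages $B_u$ in the buffer have distinct colors, and no refill contains the active color.

*The packages fit.* For $t\le1-\tau$, only packages $B_u$ with $u\le0$ are present at decision $t$, and these fit. Now let $t\ge2-\tau$ and fix a class $j$.

- If $t+\tau_j-1\ge0$, the packages of class $j$ that are present have indices in $[t,t+\tau_j-1]$. There are at most $N_j$ of them.
- Otherwise their indices lie in $[2-\tau,0]$, and their total size is at most $(\tau/q)(\nu+1)\le h/(2q)$.

By (2.1), class $j$ occupies at most $N_js_j$ positions in both cases, plus $z$ if $j=q$. The total is at most $h$. It equals $h$ for $1\le t\le n'-\tau+1$, so only $O(\tau)$ decisions need padding.

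*MAP chooses $B_t$.* Let $u\ge1$ have class $j$. At decision $u$ the counter of $B_u$ is at least $s_j(\tau_j-1)\ge\Phi$. At earlier decisions it is at most

$$(s_j+z)(\tau_j-2)\le\Phi+\tau+\tau^2-s_j<\Phi .$$

For $u\le0$, the counter of $B_u$ at decision $u$ is at least $\nu(N-1)\ge h-h/N-N\ge\Phi$. At earlier decisions it is at most $(\nu+1)(N-2)<\nu(N-1)$. So $B_t$ has the strictly largest counter at decision $t$. At decision $n'$ only $B_{n'}$ and its padding remain, which proves part 1.

*The offline strategy.* Store a package $B_t$ if its color is later inherited. Serve everything else, including padding. There are $n/q+O(\tau)$ colors, so the cost is $n/q+O(\tau)=O(n/q)$.

Consider a color with stored objects. Its latest package $B_t$ has some class $j<q$. That package is either in the buffer of MAP or was chosen at one of the last two decisions. So for each $j$ there are at most $N_j+2$ such colors. Each has at most $s_1+\dots+s_j\le s_j/(1-2/G)$ stored objects. The total is at most

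$$\frac{1+2/G}{1-2/G}\sum_{j<q}N_js_j\le\Big(1+\frac5{q^2}\Big)\Big(1-\frac1{2q}\Big)h\le\Big(1-\frac1{3q}\Big)h.\qquad\square$$

Take $h=k$, take the largest $q$ with $\tau^4\le k$, and let $n\to\infty$. Then $q=\Theta(\lambda)$, so $\rho(k,\gamma)\ge\rho(k,1)=\Omega(\lambda)$.

## 3 The Non-Uniform Case

We now prove that $\rho(k,\gamma)\ge(1-o(1))H$. For $\gamma<\sqrt L$ this follows from Section 2, since $H\le\gamma=o(\lambda)$. So assume that $\gamma\ge\sqrt L$.

In Section 2 the packages of a color grow by a factor polynomial in $L$. We want a factor $g$ close to $\ln L$. The offline strategy then needs about $k/g$ additional positions, which it gains if MAP holds that many useless objects.

The obstacle is that useless objects absorb penalty, and the other packages then collect too little. We supply the missing penalty through long-lived packages, called *batteries*. They collect penalty all the time but are chosen only during selected periods.

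### 3.1 Slots and Ladders

Let $\beta=\lfloor\min\{\gamma,L\}\rfloor$. We use three kinds of colors:

- *light* colors, of cost $1$;
- *filler* colors, of cost $b_F=1+1/L$;
- *heavy* colors, of cost $b_H=\beta-b_F$.

The decisions are grouped into *slots*, each of total cost $\beta$. Every heavy package is inserted just before the first decision of some slot, and is *due* a prescribed number $w$ of slots later. We call $w$ its *waiting time*. Its size is $\kappa/w$, where $\kappa$ is a common multiple of all waiting times that satisfies

$$-kb_F<\beta\kappa-kb_H<-k. \tag{3.1}$$

We show below that such a $\kappa$ exists. Note that $0<\kappa<k$.

The counter of a heavy package is $\beta\kappa$ when it is due, and smaller before then. By (3.1), MAP prefers every light color to a heavy package that is not overdue. It prefers a due package to a filler color whose counter is zero.

At most one package is due in each slot. At the start of an idle or heavy slot, all positions not held by heavy packages are free, and we first insert the scheduled heavy packages. The slots then proceed as follows.

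1. **Idle slot.** No package is due. Fill the free positions with a new light color, which MAP then chooses. Do this $\beta$ times. The offline strategy serves these packages at cost $\beta$.
2. **Heavy slot.** One package is due. Fill the free positions with a new filler color. MAP chooses the due package, and we refill its positions with the same filler color. If the filler had at least $k/L$ objects at the first decision, its adjusted penalty is now at least $-k$, so MAP chooses it next. The filler objects are consecutive in the input, and the offline strategy serves them at cost $b_F$.
3. **Light slots.** These come in stretches during which no heavy package is inserted or due. We play Lemma 2 on the free positions for the whole stretch.

Heavy packages are organized in *ladders*. Let $I$ be an interval of slots made of whole periods of length $Z$. Let $x_1<x_2<\dots<x_m$ be a $Z$-periodic subset of $I$, with $cr$ slots in each period for integers $c,r\ge1$. Its *density* is $u=cr/Z$. The ladder on these slots with $r$ classes and integer growth $g\ge4$ is as follows.

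**Define:**

1. One package is due in each slot $x_t$. Its class is the $i\in\{1,\dots,r\}$ with $i\equiv t\pmod r$, and its waiting time is $w_i=Zg^{r+1-i}$.
2. By periodicity, this package is inserted either before $I$ or at a slot $x_v$ of the same class. In the second case, if $i\ge2$, it inherits the color of the package due at $x_{v-1}$. All other packages get new heavy colors.
3. The offline strategy serves the last package of each color and stores the others.

All insertions take place in $I$ or in the $w_1$ slots before it.

**Lemma 3.** *A ladder has the following properties.*

1. *It never occupies more than $(1+1/g)uk$ positions of the buffer of MAP.*
2. *If it occupies $V$ positions at the first decision of a slot, then the offline strategy stores at most $V+3k/g$ of its objects during that slot and the refill before it.*
3. *It uses at most $m/r+w_1$ colors.*

*Proof.* The packages of class $i$ present at the start of slot $x$ are due in $[x,x+w_i]$. There are at most $cw_i/Z+1\le(1+1/g)cw_i/Z$ of them, each of size $\kappa/w_i$. Summing over $i$ gives part 1.

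A color with stored objects either has a package in the buffer of MAP or was chosen at the most recent slot of the ladder. The sizes of its packages grow by the factor $g$, and no size exceeds $k/g$. So at most $\frac g{g-1}(V+k/g)$ objects are stored. By part 1 and $g\ge4$, this is at most $V+3k/g$.

A package with a new color has class 1 or is due in the first $w_1$ slots of $I$. This gives part 3. $\square$

### 3.2 The Instance

Fix an integer $K\ge3$. In the rest of this section, implied constants may depend on $K$.

**Define:**

1. $q$ is the largest integer with $q^{2q}\le k^{1/K^2}$, and $G=q^2$. Thus $q=\Theta(\lambda)$.
2. $\ell=\lceil(\ln L)^{1/K}\rceil$, $\ u_j=(4\ell)^{-j}$ and $g=(4\ell)^{K+2}$.
3. $r=\lfloor(1-2/K)L/\ln g\rfloor$. Since $\ln g=(1+2/K+o(1))\ln\ln L$, we have $r=\big(\frac{K-2}{K+2}+o(1)\big)\mu$.
4. $Z=(4\ell)^Kqr$ and $W=Zg^r$.
5. $n_0=GW$. For $j=1,\dots,K$, let $T_j=\ell n_{j-1}$ and $n_j=G^{q+1}T_j$.

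We build sequences $\Pi_0,\dots,\Pi_K$, where $\Pi_j$ has $n_j$ slots. The sequence $\Pi_0$ is a stretch of $n_0$ light slots. For $j\ge1$, the sequence $\Pi_j$ consists of $G^qT_j$ idle slots followed by $(G-1)G^q$ periods of length $T_j$. Each period has the form

$$\underbrace{W\text{ idle slots},\quad (\ell-1)n_{j-1}-W\text{ heavy slots}}_{\text{a phase of level }j},\quad\text{a copy of }\Pi_{j-1}.$$

The number of heavy slots in a phase is a multiple of $Z$. In a phase of level $j$, every $(4\ell)^j$-th heavy slot is a *battery slot*. We place two kinds of ladders.

- The battery slots of all the level $j$ phases in one copy of $\Pi_j$ carry a single ladder, the *battery of level $j$*. It has period $T_j$, $q$ classes and growth $G$. Its density is at most $(1-1/\ell)u_j$.
- The other heavy slots of each phase carry the *main ladder* of that phase. It has period $Z$, $r$ classes and growth $g$. Its density is $1-u_j$.

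For each ladder, the $w_1$ slots before its interval are idle slots. A battery of level $j$ has no package inserted or due inside a copy of $\Pi_{j-1}$.

All waiting times divide $n_K$, and

$$n_K=(\ell G^{q+1})^K\,GZg^r\le k^{1-1/K+o(1)}.$$

Condition (3.1) confines $\kappa$ to an interval of length $k/(\beta L)>n_K$. So a suitable multiple of $n_K$ exists.

**Lemma 4.** *The sequence $\Pi_K$ can be played as described, and the offline strategy always stores fewer than $k$ objects.*

*Proof.* During a phase of level $j$, the heavy packages belong to its main ladder and to one battery of each of the levels $j,\dots,K$. We have $G\ge3Kg$, $\ \sum_{i>j}u_i\le u_j/(2\ell)$ and $u_j/(2\ell)\ge8/g$. By Lemma 3, the number of heavy objects in the buffer of MAP is at most

$$\Big(1+\frac1g\Big)\Big(1-u_j+\Big(1-\frac1\ell\Big)u_j+\frac{u_j}{2\ell}\Big)k\le\Big(1-\frac7g\Big)k .$$

So the packages fit, and more than $k/L$ positions remain for the filler. The offline strategy stores at most $(1-7/g)k+3k/g+3Kk/G<k$ objects.

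Outside the phases, all heavy packages belong to batteries. They occupy some number $V\le k/2$ of positions, and the offline strategy stores at most $V+3Kk/G$ of their objects. This settles the remaining idle slots.

In a copy of $\Pi_0$ the number $V$ is constant. We apply Lemma 2 with $h=k-V$ and $n=\beta n_0$. Its size conditions hold because $\tau\le k^{1/9+o(1)}$ and $n_0\ge k^{1/3-o(1)}$. The offline strategy stores at most

$$V+\frac{3Kk}{q^2}+\Big(1-\frac1{3q}\Big)h\le k+\frac{3Kk}{q^2}-\frac k{6q}<k$$

objects. $\square$

**Lemma 5.** *On $\Pi_K$, MAP pays $\beta n_K$, and the offline strategy pays at most $\big(\frac1\beta+\frac1r+O(\frac1L)\big)\beta n_K$.*

*Proof.* MAP pays $\beta$ in each slot. The copies of $\Pi_j$ make up at most an $\ell^{j-K}$ fraction of all slots, and the idle slots at most a $2K/G$ fraction. Each heavy color costs the offline strategy less than $\beta$. Its costs, divided by $\beta n_K$, are therefore bounded as follows.

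| Source | Bound |
|---|---|
| Fillers | $(1+1/L)/\beta$ |
| Terms $m/r$ of Lemma 3, main ladders | $1/r$ |
| The corresponding terms for batteries | $\sum_j\ell^{j-K}u_j/q\le\ell^{-K}/q$ |
| Idle slots, and all terms $w_1$ of Lemma 3 | $4K/G$ |
| Light slots | $O(\ell^{-K}/q)$ |

Since $\ell^K\ge\ln L$ and $q=\Theta(L/\ln L)$, the last three bounds are $O(1/L)$. $\square$

**Theorem 6.** *$\rho(k,\gamma)\ge(1-o(1))H$, uniformly in $\gamma$.*

*Proof.* The last decision of $\Pi_K$ frees the whole buffer. So $\Pi_K$ can be repeated with new colors, which makes any additive constant irrelevant. We have $1/\beta\le(1+o(1))/\gamma+2/L$ and $1/L=o(1/\mu)$. Lemma 5 therefore gives $\rho(k,\gamma)\ge\big(\frac{K-2}{K+2}-o(1)\big)H$. This holds for every fixed $K$. $\square$

## 4 Proof of the Upper Bound

Fix an input and an optimal solution OPT, and run MAP and OPT side by side, one output per step. Let $R_c$ be the number of runs of OPT of color $c$. Runs of MAP are called *blocks*, so each decision starts one block.

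If the buffer is not full at a decision, the input is exhausted. Each color is chosen at most once at such decisions, so together they cost at most $OPT$.

**Define:**

1. $e_c$ is the number of objects of color $c$ in the buffer of OPT, minus $n_c$, measured at the start of a step. Equivalently, it is the number of objects of color $c$ that MAP has output, minus the number that OPT has output. At all times $\sum_ce_c=0$, and the positive values $e_c$ sum to at most $k$.
2. The *span* of a block $B$ of color $c$ starts just after the previous block of color $c$, or at step 1 if there is none. It ends with the last step of $B$. The block *waits* at the decisions in its span, including its own.
3. If $B$ waits at decision $i$, then $n_B(i)$ is the value of $n_c$ there. Otherwise $n_B(i)=0$. The largest of these values, attained at the decision of $B$, is $s_B$.
4. $b_i$ is the cost of decision $i$, and $a_i$ is the adjusted penalty of the chosen color divided by $k$. We write $b_B$ and $a_B$ for these values at the decision of $B$. For a set $S$ of blocks, $b(S)$ is their total cost.
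5. $B$ is an *off* block if OPT outputs no object of color $c$ during its span. It is an *on* block if OPT outputs color $c$ in every step of the span and $B$ is not the first block of its color. Otherwise it is *mixed*.
6. A *group* consists of the on blocks inside one run of OPT, or of the off blocks of color $c$ inside one maximal interval in which OPT does not output $c$.
7. $B$ is *negative* if $e_c<0$ at some decision at which it waits. It is *$g$-tight* if $e_c\ge s_B/g$ at all such decisions, and *$g$-loose* otherwise.

Just after a block of color $c$ we have $n_c=0$. Hence $e_c\ge0$ at the start of each span and just after its end.

**Lemma 7.** *Let $g\ge2$.*

1. *Color $c$ has at most $R_c$ negative blocks, $3R_c$ mixed blocks, $R_c$ nonempty on groups and $R_c$ nonempty off groups.*
2. *In each group, $\sum s_B\le k$ and at most $1+L/\ln g$ blocks are $g$-loose.*
3. *At each decision $i$, $\ \sum_{B\ g\text{-tight}}n_B(i)\le g\sum_{B\text{ negative}}n_B(i)$.*

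*Proof.* In the span of a negative block, $e_c$ falls below zero and later rises again. So a run of OPT of color $c$ ends inside the span. The span of a mixed block, unless it is the first of its color, contains two consecutive steps between which OPT switches to or from $c$. Since the spans of one color are disjoint, these facts give the first two counts.

An off block ends with $e_c>0$, so it cannot follow the last run of OPT of color $c$. The bounds on the numbers of groups follow.

In an off group, $e_c$ never decreases, and it grows by at least $s_B$ during $B$. In an on group, $e_c$ never increases, and it falls by at least $s_B$ in the span of $B$. This is because $n_c$ needs at least $s_B$ steps to grow from $0$ to $s_B$. In both cases $\sum s_B\le k$.

List an off group forwards in time and an on group backwards. While $B$ waits, $e_c$ is at least the sum of $s_{B'}$ over the blocks $B'$ listed before $B$. So each $g$-loose block after the first multiplies this running sum by more than $g$. This proves part 2.

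For part 3, the left side is at most $g\sum_c\max\{e_c,0\}=g\sum_c\max\{-e_c,0\}$, and $-e_c\le n_c$. $\square$

Let $X_B=\frac1k\sum_ib_in_B(i)$, and let $X(S)=\sum_{B\in S}X_B$. The counter of $B$ when it is chosen is at most $kX_B$, so $X_B\ge b_B+a_B$. Let $d_i=\max\{-a_i,0\}$ and $D=\sum_id_i$. Note that $d_i\le b_i$.

**Lemma 8.** *$D=O(\lambda)\,OPT$, and $|X(S)-b(S)|\le D$ for every set $S$ of blocks.*

*Proof.* Let $Y_B=\frac1k\sum_id_in_B(i)$. We claim that $Y_B\le b_B$. Let $c$ be the color of $B$, and consider the last decision $i$ that contributes a positive term. The earlier terms sum to at most $P_c/k$, where $P_c$ is the counter compared at decision $i$. The last term is at most $d_i=-a_i$. By the rule of MAP, $-a_i\le b_c-P_c/k$. This proves the claim.

Apply Lemma 7 with $g=\sqrt L$. Then

$$D\le OPT+\sum_BY_B\le OPT+g\cdot b(\text{negative})+b(g\text{-loose})\le\Big(6+g+\frac{2L}{\ln g}\Big)OPT=O(\lambda)\,OPT .$$

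The positive values among the differences $b_B-X_B$ sum to at most $D$. Since $\sum_BX_B\le MAP=\sum_Bb_B$, the positive values among the differences $X_B-b_B$ also sum to at most $D$. $\square$

Call an on block *small* if $s_B\le kL^{-0.3}$. At most one on block waits at any decision, and each group contains at most $L^{0.3}$ blocks that are not small. Hence

$$X(\text{small on blocks})\le L^{-0.3}MAP,\qquad b(\text{other on blocks})\le L^{0.3}OPT. \tag{4.1}$$

For a set $C$ of colors, let $MAP_C$ and $OPT_C$ be the costs paid for these colors.

**Lemma 9.** *For every set $C$ of colors, $MAP_C\le\mu\,OPT_C+o(\mu)\,OPT+o(1)\,MAP$.*

*Proof.* Let $g=\ln L/(\ln\ln L)^2$. By Lemmas 7 and 8, the $g$-tight blocks cost at most

$$D+gX(\text{negative})\le D+g(OPT+D)=o(\mu)\,OPT .$$

By (4.1) and Lemma 8, the on blocks and the mixed blocks together cost at most $L^{-0.3}MAP+O(\lambda)OPT$. The $g$-loose off blocks with colors in $C$ cost at most $(1+L/\ln g)OPT_C=(1+o(1))\mu\,OPT_C$. $\square$

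Taking all colors in Lemma 9 gives $MAP\le(1+o(1))\mu\,OPT$. For $\gamma>L$ we have $H=(1-o(1))\mu$, so the upper bound is proved in that range. **From now on, assume that $\gamma\le L$.** Let $\Delta=L^{0.9}$.

**Lemma 10.** *If all costs lie in $[1,L]$, then the decisions with $a_i>\Delta$ have total cost $O(L^{-0.1})\,MAP+O(L^{0.8})\,OPT$.*

*Proof.* Let $\delta=L^{0.7}$, $M=\lceil L^{0.7}\rceil$ and $\varepsilon=L^{-0.1}/8$. The interval $(\Delta/2,\Delta]$ contains $\lfloor L^{0.2}/2\rfloor$ disjoint intervals of the form $(\theta,\theta+\delta]$. Fix one such that the decisions with $a_i\in(\theta,\theta+\delta]$ cost $O(L^{-0.2})MAP$.

A *window* is a maximal sequence of consecutive decisions with $a_i>\theta$. It suffices to bound the total cost of the windows. The first decision has $a_i<0$, so every window is immediately preceded by a decision $i_0$ with $a_{i_0}\le\theta$.

*Old blocks.* Consider a window of cost $w$. A block chosen in it is *old* if it waits at $i_0$, and *new* otherwise. The old blocks have distinct colors.

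New blocks collect their whole counters inside the window, so $\sum_{B\text{ new}}(b_B+a_B)\le w$. Each term is at least $(1+\theta/L)b_B$. The old blocks therefore cost at least

$$w-\frac w{1+\theta/L}=\frac{\theta w}{L+\theta}\ge2\varepsilon w .$$

*Exceptional blocks.* A block chosen in a window is *exceptional* if at least one of the following holds:

- $a_B\le\theta+\delta$;
- it is an on block or a mixed block;
- it is one of the last $M$ blocks of its off group.

Blocks chosen in windows satisfy $b_B\le X_B$. So by Lemma 7 and (4.1), all exceptional blocks together cost $O(L^{-0.2})MAP+O(L^{0.7})OPT$. The windows in which they make up at least an $\varepsilon$ fraction of the cost are thus within the claimed bound.

In every other window, the set $S$ of old, non-exceptional blocks satisfies $b(S)\ge\varepsilon w$. Let $B\in S$. Its counter grows by more than $k\delta$ between decision $i_0$ and its own decision. The decisions responsible for this growth cost at most $w+L$. Hence

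$$s_B\ge\frac{k\delta}{w+L}. \tag{4.2}$$

*The space used by OPT.* Let $B$ be any off block with at least $M$ successors in its group. Let $h_B$ be the total cost of the decisions after that of $B$, up to and including the decision of its $M$-th successor.

At each of these decisions, $e_c$ is at least the sum of $s_{B'}$ over the completed blocks of the group, which include $B$. The positive values $e_c$ sum to at most $k$. Weighting each decision by its cost gives

$$\sum_Bs_Bh_B\le k\cdot MAP. \tag{4.3}$$

Order $S$ by the times of the $M$-th successors. Let $S'$ be the suffix that starts with the block at which the cumulative cost first reaches $b(S)/2$. Then $b(S')\ge b(S)/2$, and so

$$|S'|\ge\max\Big\{1,\frac{\varepsilon w}{2L}\Big\}\ge\frac{\varepsilon(w+L)}{4L}.$$

Let $B\in S'$. By the time its $M$-th successor is chosen, every block up to $B$ in this order has had $M$ successors. These successors are distinct, since the colors in $S$ are distinct. They cost at least $Mb(S)/2$ in total, and all are chosen after the start of the window. Hence

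$$h_B\ge\frac{M\varepsilon w}2-w\ge\frac{M\varepsilon w}4 .$$

Together with (4.2), this gives

$$\sum_{B\in S'}s_Bh_B\ge k\cdot\frac{\delta M\varepsilon^2}{16L}\,w=\Omega(L^{0.2})\,kw .$$

The sets $S'$ of different windows are disjoint. By (4.3), these windows cost $O(L^{-0.2})MAP$ in total. $\square$

**Lemma 11.** *If all costs lie in $[1,L]$, then some set of at most $\sum_cR_c$ decisions has total cost at least $(1-o(1))\,MAP-O(\lambda)\,OPT$.*

*Proof.* Let $g=L^{0.05}$. Call decision $i$ *ordinary* if the buffer is full, $a_i\le\Delta$, and the $g$-tight blocks hold at least $k/2$ objects.

The decisions with a full buffer that fail the last condition cost at most $2X(g\text{-loose})$. By Lemmas 7 and 8 this is $O(\lambda)OPT$. With Lemma 10, all non-ordinary decisions cost $o(1)MAP+O(\lambda)OPT$.

For each negative block, *mark* the last ordinary decision at which it waits, if there is one. At most $\sum_cR_c$ decisions are marked.

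At the decision marked for $B$, the counter of $B$ is at most $k(b_B+\Delta)$. This counter includes the term $b_in_B(i)$ for every unmarked ordinary decision $i$. By Lemma 7, the negative blocks hold at least $k/(2g)$ objects at each ordinary decision. Since all costs are at least 1, the unmarked ordinary decisions therefore cost at most

$$2g\sum_{B\text{ negative}}(b_B+\Delta)\le2g(1+\Delta)\,OPT=O(L^{0.95})\,OPT .$$

So the marked decisions form the required set. $\square$

**Proof of Theorem 1.** The lower bounds were proved in Sections 2 and 3, and the upper bound for $\gamma>L$ after Lemma 9. Let $\gamma\le L$. Let $C$ be the set of colors of cost at least $\sqrt L$, and let $A$ be the cost of the decisions given by Lemma 11.

There are at most $(OPT-OPT_C)+OPT_C/\sqrt L\le OPT$ of these decisions. Each costs at most $\gamma\le L$, so

$$A-\sqrt L\,OPT\le\gamma\,(OPT-OPT_C).$$

Those that choose a color outside $C$ cost at most $\sqrt L\,OPT$ in total. By Lemma 9,

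$$A-\sqrt L\,OPT\le MAP_C\le\mu\,OPT_C+o(\mu)\,OPT+o(1)\,MAP .$$

Divide the first inequality by $\gamma$ and the second by $\mu$, and add them. With the bound on $A$ from Lemma 11, we get

$$\Big(\frac1\gamma+\frac1\mu\Big)\Big((1-o(1))\,MAP-O(\lambda)\,OPT\Big)\le(1+o(1))\,OPT .$$

Hence $MAP\le\big((1+o(1))H+O(\lambda)\big)OPT$. $\square$

## 5 Open Problems

1. Find the leading constant of $\rho(k,\gamma)$ when $\gamma=O(\log k/\log\log k)$. In this range, which includes uniform costs, Theorem 1 gives only the order of growth.
2. The instance of Section 3 uses three costs, two of which are nearly equal. Can the ratio $(1-o(1))H$ be forced with the two costs $1$ and $\gamma$ alone?

## Bibliography

[1] A. Aboud. *Correlation Clustering with Penalties and Approximating the Reordering Buffer Management Problem.* M.Sc. thesis MSC-2008-07, Technion, 2008.

[2] A. Adamaszek, A. Czumaj, M. Englert, and H. Räcke. Almost tight bounds for reordering buffer management. In *Proceedings of the 43rd ACM Symposium on Theory of Computing*, pages 607–616, 2011. Journal version in *SIAM Journal on Computing*, 2022.

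[3] N. Avigdor-Elgrabli, S. Im, B. Moseley, and Y. Rabani. On the randomized competitive ratio of reordering buffer management with non-uniform costs. In *Proceedings of the 42nd International Colloquium on Automata, Languages and Programming*, pages 78–90, 2015.

[4] N. Avigdor-Elgrabli and Y. Rabani. An improved competitive algorithm for reordering buffer management. In *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms*, pages 13–21, 2010. Journal version in *ACM Transactions on Algorithms*, 2015.

[5] N. Avigdor-Elgrabli and Y. Rabani. An optimal randomized online algorithm for reordering buffer management. In *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*, pages 1–10, 2013.

[6] M. Englert, H. Röglin, and M. Westermann. Evaluation of online strategies for reordering buffers. In *Proceedings of the 5th International Workshop on Experimental Algorithms*, LNCS 4007, 2006.

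[7] M. Englert and M. Westermann. Reordering buffer management for non-uniform cost models. In *Proceedings of the 32nd International Colloquium on Automata, Languages and Programming*, pages 627–638, 2005.

[8] H. Räcke, C. Sohler, and M. Westermann. Online scheduling for sorting buffers. In *Proceedings of the 10th European Symposium on Algorithms*, pages 820–832, 2002.
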